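# Limits on Finite-Time Termination of Anonymous Average Consensus over Doubly Stochastic Networks of Fixed Diameter

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a directed network with diameter at most $D$ and link delays at most $\bar\tau$, every agent can learn the maximum of the initial values in $D(1+\bar\tau)$ iterations. This article shows that no comparable bound holds for the average, even with doubly stochastic weights. The agents are deterministic and anonymous, they broadcast, and they know $D$, $\bar\tau$ and their incoming weights. Messages, memory and local computation are unlimited, and initial values lie in $[0,1]$. Let $\kappa$ bound the ratio between link weights. For every fixed $D\ge21$ and every fixed tolerance below $1/2$, any protocol needs
$$\Omega\big((1+\bar\tau)\,n\min\{1,\sqrt\kappa\,n^{-1/(D-18)}\}\big)$$
iterations on some network of at most $n$ agents. This holds even if the agents know the whole weight matrix, though not their own positions in it. Conversely, for every fixed $D$, all agents can stop with the exact average after
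$$O\big((1+\bar\tau)\,n\min\{1,\sqrt\kappa\,n^{-1/(2D+1)}\log n\}\big)$$
iterations. Thus, for fixed $D\ge21$, the optimal time is linear in $n$ for general doubly stochastic weights. On balanced digraphs with equal weights it is $(1+\bar\tau)n^{1-\Theta(1/D)}$.

## 1. INTRODUCTION

Agents that use a network average to take a decision must stop computing at some point. Prakash, Talukdar, Attree, Yadav and Salapaka [1], extending [2], gave a stopping rule for directed networks with bounded delays. Maximum and minimum consensus are run beside the linear iteration, and agreement is tested once in every $D(1+\bar\tau)+\bar\tau$ iterations. For averaging, [1] combines this test with ratio consensus [3] and doubly stochastic weights; see also [4]. The agents need neither identifiers nor the network size $n$.

The length of one test does not depend on $n$, but the number of tests is only shown to be finite. In the comparison reported in [1], the Hankel matrix method of [5] uses more memory and stops earlier. This raises the question of how early agents with the information assumed in [1] could stop if they had unlimited resources. In particular, is there a bound that depends only on $D$, $\bar\tau$ and the tolerance?

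Several lower bounds for aggregation restrict the agents. They assume a smooth update of one scalar [6], linear updates [7], or short messages [8]. Without such restrictions, the knowledge of an anonymous agent is described by its *view* [9], [10]. The partition of the agents by their views stabilizes by depth $n-1$ [11], and about $n+D$ rounds reveal the resulting quotient graph [12]. With suitable local information, the quotient determines the average [13].

For bidirectional graphs with port numbering, depth $O(D+D\log(n/D))$ suffices [14], and this is tight [15]. Linear lower bounds are known for distinguishing views [16] and for averaging and counting [17], [18], but they do not keep the diameter fixed. None of these works gives a polynomial lower bound for unrestricted agents on static networks of fixed diameter. Nor do they give a sublinear upper bound for balanced directed broadcast networks.

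*Contributions:* This article gives both kinds of bound, in terms of the ratio $\kappa$ of the largest to the smallest link weight.

Theorem 3.1 constructs a network on which two initial conditions, with averages near $0$ and near $1$, remain indistinguishable for a long time. Any two of its agents are joined by a short path of delay-free links. The maximum therefore spreads in $D$ iterations whatever the value of $\bar\tau$, while the average can take order $n(1+\bar\tau)$ iterations.

Theorem 4.1 shows that the construction is close to the worst possible. For $\kappa=1$, both bounds have the form $n^{1-\delta}$ up to a logarithm, and the ratio of the two values of $\delta$ tends to two as $D$ grows. The proof compares the class sizes of two networks with the same views. Such ratios are used with a minimum principle in [18]. Here an inequality for their Dirichlet energy is combined with Hopcroft's halving argument [19] and the sunflower lemma [20].

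Section 2 fixes the model. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 compares them, and Section 6 concludes.

## 2. THE AVERAGING PROBLEM: BACKGROUND, DEFINITIONS AND ASSUMPTIONS

The following terms are used throughout.

- *Network*: A directed graph without parallel links on a set $V$ of at least two agents, together with a matrix $P=[p_{ij}]$ and initial values $x_i(0)\in[0,1]$. For $i\ne j$, $p_{ij}>0$ if there is a link $j\to i$, and $p_{ij}=0$ otherwise. The diagonal entries are positive and do not count as links.
- *Ports*: The incoming links of each agent are numbered. The numbering is part of the network.
- *Label*: The label of an agent consists of its initial value and the list of the weights at its ports.
- *Spread*: The largest link weight divided by the smallest.
- *Sunflower*: A family of sets in which every two members have the same intersection $Y$. The members with $Y$ removed are called petals, and they are pairwise disjoint.

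The assumptions are as follows.

A1. The graph is strongly connected with diameter at most $D$.

A2. $P$ is doubly stochastic.

A3. The delay $\tau_{ij}(k)$ of the link $j\to i$ at iteration $k$ lies in $\{0,\dots,\bar\tau\}$.

A4. All agents run the same deterministic program, which may depend on $D$, $\bar\tau$ and the tolerance. The initial state of an agent is a function of its label. At iteration $k$, the agent sends one message, determined by its state, on all its outgoing links. The state of agent $i$ at iteration $k+1$ is a function of its state at $k$ and of the messages at its ports. The port of $j\to i$ holds the message sent at $k-\tau_{ij}(k)$, or a blank if that index is negative.

States and messages may be arbitrary objects. The linear, maximum and minimum iterations of [1] all satisfy A4.

**Definition 1.** *(Termination time) A protocol solves $\epsilon$-averaging if, under A1–A4, every agent eventually stops with an output within $\epsilon$ of the average of the initial values. Its termination time is the iteration at which the last agent stops.*

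For $\epsilon\ge1/2$ the constant output $1/2$ suffices, so only $0\le\epsilon<1/2$ is considered. One external result is needed.

**Theorem 2.1.** ([20]) *Any family of more than $D!\,(p-1)^D$ distinct sets, each of size at most $D$, contains a sunflower with $p$ members.*

## 3. A NETWORK THAT PREVENTS EARLY TERMINATION

The network consists of a few hubs joined by large subnetworks called channels. A channel can be *tapped* by a hub that holds the opposite initial value. The tap hears the channel quickly, which keeps the diameter small, but the output of the channel is unaffected for a long time. A hub then cannot tell whether few or all of the channels with its own value are tapped. These two cases have very different averages.

Fix integers $h\ge2$, $q\ge\max\{3,h\}$ and $1\le\kappa_0\le hq$. Put $M=q^h$ and $m_l=q^{h-l}$. Let $w$ be the least positive integer with $\kappa_0w(w+1)/2\ge hq$. Then
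$$w\le M/q,\qquad w\le3\sqrt{hq/\kappa_0},\qquad \kappa_0w(w+1)/2\le3hq. \tag{1}$$
The first inequality holds because $M/q\ge q$ and $M/q+1\ge3^{h-1}+1\ge2h$. The other two follow from $\kappa_0w(w-1)/2<hq$ and $\kappa_0\le hq$.

Links are first given the weights $1$ and $\kappa_0$, and are rescaled later. A node is *balanced* if its incoming and outgoing weights have equal sums.

### A. Plain and Tapped Channels

A *relayed link* from $y$ to $z$ consists of a new node, called a relay, and two links of equal weight, from $y$ to the relay and from the relay to $z$.

Every channel is attached to a *source* hub and a *sink* hub, which may coincide and are not counted as nodes of the channel. Apart from relays, its nodes have levels $0,\dots,h$. A node of level $l$ has the following *template* of ports.

- Port $0$ has weight $1$. It is fed directly by a node of level $l+1$, or by the source if $l=h$.
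- If $l\ge1$, ports $1,\dots,q$ have weight $1$ and are fed by nodes of level $l-1$. These *upward links* are relayed if $l\in\{1,h\}$ and direct otherwise.
- If $l=0$, ports $1,\dots,w$ have weight $\kappa_0$ and are fed directly by nodes of level $0$.

A link between two nodes of level $0$ is called *slow*. Slow links have delay $\bar\tau$, and all other links have delay $0$.

The *plain channel* is built on a complete $q$-ary tree of height $h$, with the leaves at level $0$. Every node is fed by its parent and its children according to the template. The root is fed by the source and has a link of weight $1$ to the sink. The leaves are numbered modulo $M$, and leaf $j$ is fed by the leaves $j-1,\dots,j-w$.

The *tapped channel* is also attached to another hub, the *tap*. Its nodes of level $l$ are $(l,j)$ for $0\le j\le m_l$ and, if $l\ge1$, the extra nodes $e(l,c)$ for $l<c\le h$. For $1\le c\le h$, the node $(c,m_c)$ is also denoted by $e(c,c)$. Links are added in seven steps, with the weights and relays prescribed by the template.

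1. The source feeds $(h,1)$, and $(h,1)$ has a link of weight $1$ to the sink.
2. For $l<h$ and $j\ge1$, port $0$ of $(l,j)$ is fed by $(l+1,\lceil j/q\rceil)$, except when $(l,j)=(h-1,1)$. For $1\le l<c$, port $0$ of $e(l,c)$ is fed by $e(l+1,c)$.
3. For $l<h$ and $j<m_l$, there is an upward link from $(l,j)$ to $(l+1,\lfloor j/q\rfloor)$. For $1\le l<c$, there are $q$ upward links from $e(l,c)$ to $e(l+1,c)$.
4. For $1\le a\le\min\{w,j\}$, port $a$ of $(0,j)$ is fed by $(0,j-a)$.
5. Each of $e(1,1),\dots,e(1,h)$ receives $q$ upward links from the nodes $(0,M-w+a)$, $1\le a\le w$. The node $(0,M-w+a)$ supplies at most $\kappa_0a$ of these $hq$ links. This is possible by the choice of $w$.
6. The parallel links from step 3 are removed by exchanging tails. For $1\le l\le h-2$, $l<c\le h$ and $1\le a\le q$, put
$$y=(l,m_l-a),\qquad z=(l-1,\;q(m_l-a)-c+1).$$
The link $y\to z$ and the $a$th link $e(l,c)\to e(l+1,c)$ are replaced by $e(l,c)\to z$ and $y\to e(l+1,c)$.
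7. Every port that is still empty is fed by a relayed link from the tap, with the weight of that port. The nodes with such a port are called *exposed*. Then every node whose outgoing weight is less than its incoming weight sends relayed links of weight $1$ to the tap until it is balanced.

**Lemma 3.1.** *Both channels are well defined and have the following properties.*

*(a) There are no parallel links. Every node is balanced, and the tap sends and receives the same total weight. All level nodes that are not exposed follow the template. The exposed nodes are the nodes $(l,0)$, the node $(h-1,1)$, and the nodes $(0,j)$ with $j<w$.*

*(b) Each channel has between $2M$ and $14M$ nodes.*

*(c) Without using slow links, every node can be reached from an attached hub within $h+3$ links, and can reach an attached hub within $h+6$ links. Likewise, the source reaches the sink within $2$ links and the tap within $6$.*

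*Proof.* The verification is given in Appendix A. □

**Lemma 3.2.** *In the tapped channel, every path from an exposed node to $(h,1)$ that avoids the hubs contains at least $L:=\lceil M/(3w)\rceil$ slow links.*

*Proof.* Put $\bar\phi=M-M/q$. Define $\phi(l,j)=\min\{jq^l,\bar\phi\}$ and $\phi(e(l,c))=\bar\phi$, and regard a relayed link as a single step.

Since $\lceil j/q\rceil q^{l+1}\ge jq^l\ge\lfloor j/q\rfloor q^{l+1}$, no link of steps 2 and 3 increases $\phi$. The links of steps 5 and 6 start at nodes with $\phi=\bar\phi$, because $w\le M/q$ and because $aq^l\le M/q$ for $l\le h-2$ and $a\le q$. Hence only slow links increase $\phi$, each by at most $w$.

Exposed nodes have $\phi\le M/q$, whereas $\phi(h,1)=\bar\phi$. The total increase along the path is therefore at least $M-2M/q\ge M/3$. □

*Lemma 3.2* says that the tap has only slow routes through the channel to the sink, although by *Lemma 3.1* every node is close to a hub in both directions.

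### B. The Network and the Lower Bound

Fix an integer $\nu\ge2$ and take hubs $A_1,\dots,A_\nu$ and $B$. They are joined as follows.

- For every ordered pair $(\alpha,\beta)$, including $\alpha=\beta$, there is a channel with source $A_\alpha$ and sink $A_\beta$. The channel of the pair $(1,1)$ is tapped by $B$, and the others are plain.
- There are $\nu$ channels with source and sink $B$. The $\alpha$th of them is tapped by $A_\alpha$.

All tapped channels are identical copies. Every hub is the source of $\nu$ channels, the sink of $\nu$ channels and the tap of one channel. Its first $\nu$ ports carry the links that it receives as a sink. The links that it receives as a tap follow, in the same order at every hub. Thus all hubs have the same list of weights.

Every node is balanced. Multiply all weights by a common factor so that each incoming sum is less than one, and put $p_{ii}=1-\sum_{j\ne i}p_{ij}$. The resulting matrix is doubly stochastic and has spread at most $\kappa_0$. By Lemma 3.1(c), any agent reaches any other along at most
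$$(h+6)+8+(h+3)=2h+17 \tag{2}$$
links of delay zero.

Let $x$ be the initial condition that equals $1$ at $B$ and in the channels with source $B$, and $0$ elsewhere. Let $x'=1-x$. In both initial conditions, a channel has the same value as its source and sink, and its tap has the opposite value.

By Lemma 3.1(b), the network has between $2\nu^2M$ and $30\nu^2M$ agents, and at most $15\nu M$ of them have value $1$ in $x$. Hence
$$\operatorname{avg}(x)\le8/\nu,\qquad\operatorname{avg}(x')\ge1-8/\nu. \tag{3}$$

**Lemma 3.3.** *Run any program satisfying A4 from $x$ and from $x'$. At every iteration $k\le L(1+\bar\tau)$, any two hubs with the same initial value have the same state, whether they are taken from the same execution or from different ones.*

*Proof.* The claim holds at $k=0$ because the labels agree. Suppose that it holds at iterations $0,\dots,k$, where $k<L(1+\bar\tau)$.

A channel receives messages only from its source and its tap. Up to iteration $k$, these messages are determined by the initial value of the channel. This gives the first of two facts.

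(i) The state at iteration $k$ of a node in a tapped channel depends only on its position in the channel and its initial value.

Define the duration of a path as its number of links plus the sum of their delays. Call a level node *shielded at time $s$* if no path inside its channel, of duration at most $s$, leads to it from an exposed node. Paths of length zero are included.

(ii) For $s\le k$, the state at iteration $s$ of a node shielded at time $s$ depends only on $s$, its level and its initial value.

This follows by induction on $s$. A shielded node is not exposed, so its weights, its delays and the levels of the nodes that feed it are given by the template. If a level node feeds it over a direct or relayed link of duration $d$, then only the states of that node up to time $s-d$ matter, and that node is shielded at those times. The messages of the source are determined by the initial value.

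The state of a hub at iteration $k+1$ is determined by its own state and the states of its in-neighbors at iteration $k$. Fact (i) applies at the ports where the hub is a tap. Each port where it is a sink is fed by the root of a plain channel or by the node $(h,1)$ of a tapped channel. These nodes have level $h$, and by Lemma 3.2 they are shielded at time $k$. So fact (ii) applies at these ports, and the claim holds at $k+1$. □

**Theorem 3.1.** *Let $D\ge21$ and $0\le\epsilon<1/2$. There are $c_0>0$ and $n_0$, depending only on $D$ and $\epsilon$, with the following property. For all $n\ge n_0$, $\kappa\ge1$ and $\bar\tau\ge0$, there is a network with fixed delays that satisfies A1–A3, has at most $n$ agents and spread at most $\kappa$, and on which every protocol for $\epsilon$-averaging has termination time at least*
$$c_0\,(1+\bar\tau)\,n\min\{1,\sqrt\kappa\;n^{-1/(D-18)}\}. \tag{4}$$
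*In this network every agent reaches every other along at most $D$ links of delay zero. The bound also holds for programs designed for this particular graph, matrix and set of delays.*

*Proof.* Choose
$$h=\lfloor(D-17)/2\rfloor,\qquad\nu=\lfloor16/(1-2\epsilon)\rfloor+1,$$
$$q=\big\lfloor(n/(30\nu^2))^{1/h}\big\rfloor,\qquad\kappa_0=\min\{\lfloor\kappa\rfloor,hq\}.$$
Then $h\ge2$, and $q\ge\max\{3,h\}$ for large $n$. The network above has at most $n$ agents, and (2) gives the assertion about paths.

The hub $A_1$ under $x$ and the hub $B$ under $x'$ both have initial value $0$. If either stops by iteration $L(1+\bar\tau)$, then by Lemma 3.3 both stop with the same output. By (3), the two averages differ by more than $2\epsilon$, so this output is wrong in one of the executions. Hence the termination time exceeds $L(1+\bar\tau)$. Both executions use the same graph, matrix and delays, so the program may depend on these.

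Finally, (1) gives
$$L\ge\frac M9\sqrt{\frac{\kappa_0}{hq}}\ge\frac{M}{9\sqrt{2h}}\min\{1,\sqrt{\kappa/q}\}.$$
Since $M\ge2^{-h}n/(30\nu^2)$, $q\le n^{1/h}$ and $2h\ge D-18$, the bound (4) follows. □

**Remark 1.** *For $\kappa=1$, all link weights are equal and every out-degree equals the corresponding in-degree. The bound then also covers agents that know their out-degrees and outgoing weights, as in [3], [5]. For $\kappa>1$, the proof uses the fact that an agent is not given its own column of $P$.*

## 4. TERMINATION WHEN THE VIEWS DETERMINE THE AVERAGE

### A. Distributed Finite-Time Algorithm

The *view of depth $0$* of an agent is its label. Its *view of depth $t+1$* consists of its label and the views of depth $t$ of its in-neighbors, listed by port. A view determines all views of smaller depth of the same agent. Let $\mathcal W_t$ be the set, without multiplicities, of the views of depth $t$ that occur in the network.

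**Lemma 4.1.** *Under A1–A3, every agent can know its view of depth $t$ at iteration $t(1+\bar\tau)$, and $\mathcal W_t$ at iteration $(t+D)(1+\bar\tau)$.*

*Proof.* Let each agent always send the deepest view of its own that it knows. The state at iteration $(t+1)(1+\bar\tau)$ is computed from messages sent no earlier than $t(1+\bar\tau)$. This proves the first claim by induction. A view of depth $t+D$ contains the views of depth $t$ of all agents within distance $D$, and by A1 these are all the agents. □

---

**Algorithm 1:** Termination with the exact average

1. **Input:** the label of the agent, $D$, $\bar\tau$.
2. Exchange views as in Lemma 4.1.
3. **For** $t=0,1,2,\dots$, at iteration $(t+D)(1+\bar\tau)$:
4. &emsp;List the networks that satisfy A1–A2 and whose set of views of depth $t$ is $\mathcal W_t$.
5. &emsp;**If** they all have the same average, output it and **stop**.

---

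The list contains the true network, so the output is exact. It is the same at every agent, so all agents stop together. It is also finite up to isomorphism, because $\mathcal W_t$ fixes the possible labels and in-degrees. Indeed, if the true network has $n$ agents, then a listed network has in-degrees at most $n-1$, and its number of agents is at most
$$1+(n-1)+\dots+(n-1)^D\le n^D. \tag{5}$$

### B. The Number of Iterations

Let the true network have agent set $V$ with $|V|=n$, and link weights between $p_{\min}$ and $p_{\max}=\kappa p_{\min}$. Suppose that the test in line 5 fails at $t=T$, where $T\ge2$. Then there is a listed network, with agent set $V'$, that has a different average and the same sets $\mathcal W_0,\dots,\mathcal W_T$. The aim is to bound $T$.

A *$t$-class* is a maximal set of agents of $V$ with the same view of depth $t$. For $i\in V$ and $t\le T$, define
$$r_t(i)=\frac{\text{number of agents of }V'\text{ with the same view of depth }t\text{ as }i}{\text{size of the }t\text{-class of }i}.$$
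Write $\langle f,g\rangle=\sum_{i\in V}f(i)g(i)$. If $f$ is a function of the view of depth $t$, then its sum over $V'$ is $\langle r_t,f\rangle$. For such $f$ and $t<T$,
$$\langle r_{t+1}-r_t,f\rangle=0, \tag{6}$$
$$\langle r_{t+1},f-Pf\rangle=0. \tag{7}$$
For (6), both inner products equal the sum of $f$ over $V'$. For (7), note that $f-Pf$ is the same function of the view of depth $t+1$ in both networks. Its sum over $V'$ is zero because the second matrix is column stochastic.

By (6), $r_t$ is the average of $r_{t+1}$ over each $t$-class. The function $r_0$ is not constant, since otherwise the two networks would have the same average. Hence no $r_t$ is constant.

For $1\le t\le T$, choose one largest $t$-class inside each $(t-1)$-class. Let $S_t$ be the set of agents outside the chosen classes. Whenever an agent lies in $S_t$, the size of its class is at least halved. Therefore, as in [19],
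$$\sum_{t=1}^T|S_t|\le n\log_2n. \tag{8}$$

Let $g_t(i)$ be the value of $r_t$ on the class chosen inside the $(t-1)$-class of $i$. Put
$$d_t=r_t-g_t,\qquad\theta_t=\max_i|d_t(i)|.$$
Then $g_t$ is a function of the view of depth $t-1$, and $d_t$ vanishes outside $S_t$.

**Lemma 4.2.** *For $1\le t<T$,*
$$0<\frac12\sum_{i\ne j}p_{ij}\big(r_t(i)-r_t(j)\big)^2\le2p_{\max}|S_t|\,|S_{t+1}|\,\theta_t\theta_{t+1}. \tag{9}$$

*Proof.* The sum is positive because $r_t$ is not constant and the graph is connected. Since $P$ is doubly stochastic, the middle expression equals $\langle r_t,r_t-Pr_t\rangle$. By (7), this is
$$\langle r_{t+1}-r_t,\;Pr_t-r_t\rangle.$$
The functions $r_t$, $Pg_t$ and $i\mapsto p_{ii}d_t(i)$ depend only on the view of depth $t$. By (6) they contribute nothing. What remains is
$$\sum_{i\ne j}\big(r_{t+1}(i)-r_t(i)\big)\,p_{ij}\,d_t(j)\le p_{\max}\|r_{t+1}-r_t\|_1\|d_t\|_1.$$
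Now $r_{t+1}-r_t$ equals $d_{t+1}$ minus its average over $t$-classes, so its $\ell_1$ norm is at most $2\|d_{t+1}\|_1$. Finally, $\|d_s\|_1\le|S_s|\theta_s$ for every $s$. □

*Lemma 4.2* shows that $r_t$ changes sharply along only a few links whenever few agents split off. The next lemma shows that a small diameter limits how often this can happen.

Fix a real number $\sigma\ge1$. Call $t\in\{1,\dots,T-1\}$ *quiet* if $|S_t|\le\sigma$ and $|S_{t+1}|\le\sigma$.

**Lemma 4.3.** *Let $\theta>0$, and let $Q$ be a set of quiet indices of the same parity such that $\theta\le\max\{\theta_t,\theta_{t+1}\}<2\theta$ for all $t\in Q$. Then*
$$|Q|\le(130\,\kappa D^3\sigma^2)^D.$$

*Proof.* For a link $\ell$ from $j$ to $i$, put $\partial_t(\ell)=r_t(i)-r_t(j)$. Call $\ell$ *steep at $t$* if $|\partial_t(\ell)|\ge\theta/(2D)$.

A steep link contributes at least $p_{\min}\theta^2/(8D^2)$ to the middle of (9). For $t\in Q$, the right side of (9) is at most $8p_{\max}\sigma^2\theta^2$. So the number of links steep at any $t\in Q$ is at most
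$$F=\lfloor64\kappa D^2\sigma^2\rfloor.$$

For $s\in Q$, choose $s^*\in\{s,s+1\}$ with $\theta_{s^*}\ge\theta$. Some $(s^*-1)$-class contains two $s^*$-classes on which $r_{s^*}$ differs by at least $\theta$. From the class with the larger value, pass repeatedly to a subclass of largest value, until depth $T$ is reached. From the other class, pass repeatedly to a subclass of smallest value. By the averaging property, the first sequence of values never decreases and the second never increases.

Pick agents $u_s$ and $v_s$ in the first and second final classes. Let $\gamma_s$ be the set of links of a shortest path from $v_s$ to $u_s$. Then $|\gamma_s|\le D$, and
$$\sum_{\ell\in\gamma_s}\partial_t(\ell)=r_t(u_s)-r_t(v_s)\quad
\begin{cases}=0&\text{if }t<s,\\ \ge\theta&\text{if }s<t\le T.\end{cases} \tag{10}$$
The sets $\gamma_s$ are distinct. Indeed, if $s<s'$ lie in $Q$, then $s<s+1<s'$, and (10) at $t=s+1$ separates $\gamma_s$ from $\gamma_{s'}$.

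Suppose that $2F+3$ of these sets form a sunflower, and let $t\in Q$ be the median of their indices. At most $F$ petals contain a link steep at $t$. There are $F+1$ indices on each side of $t$. Hence there are members $\gamma_s$ and $\gamma_{s'}$, with $s<t<s'$, whose petals contain no such link. Their common part cancels, and so
$$\Big|\sum_{\ell\in\gamma_s}\partial_t(\ell)-\sum_{\ell\in\gamma_{s'}}\partial_t(\ell)\Big|<2D\cdot\frac{\theta}{2D}=\theta.$$
This contradicts (10). Theorem 2.1 now gives
$$|Q|\le D!\,(2F+2)^D\le(130\,\kappa D^3\sigma^2)^D.\qquad\square$$

**Theorem 4.1.** *Consider a network with $n$ agents and spread $\kappa$ that satisfies A1–A3, with fixed or time-varying delays. Under Algorithm 1, all agents stop simultaneously with the exact average after at most*
$$(1+\bar\tau)\Big(D+\min\big\{n,\;76\,D^{3/2}\sqrt\kappa\;n^{1-1/(2D+1)}\log_2n\big\}\Big) \tag{11}$$
*iterations. The agents need not know $n$ or $\kappa$.*

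*Proof.* Put $X=D^{3/2}\sqrt\kappa\,n^{2D/(2D+1)}\log_2n$, so that $X\ge1$. It suffices to show that if the test fails at $t=T$, then $T\le n-1$ and $T\le75X$. This is clear for $T\le1$, so let $T\ge2$.

By Lemma 4.2, $S_t\ne\emptyset$ and $\theta_t>0$ for all $1\le t\le T$. The number of classes therefore increases $T$ times, which gives $T\le n-1$.

For the second bound, put
$$\sigma=\frac{n^{1/(2D+1)}}{\sqrt{1300\,\kappa D^3}},\qquad\text{so that}\qquad\frac{2n\log_2n}{\sigma}\le73X.$$
If $\sigma<1$, then $T<n\le73X$. Suppose that $\sigma\ge1$. By (8), at most $73X$ of the indices $1,\dots,T-1$ are not quiet.

Each $\theta_t$ is a nonzero difference of two positive fractions with denominators at most $n$. By (5), their numerators are at most $n^D$. Thus $n^{-2}\le\theta_t\le n^D$.

Group the quiet indices by their parity and by the value of $\lfloor\log_2\max\{\theta_t,\theta_{t+1}\}\rfloor$. The number of groups is at most
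$$2\big((D+2)\log_2n+2\big)\le10D\log_2n\le10^D\log_2n.$$
By Lemma 4.3, the number of quiet indices is then at most
$$(1300\,\kappa D^3\sigma^2)^D\log_2n=n^{2D/(2D+1)}\log_2n\le X.$$
Altogether, $T\le1+73X+X\le75X$. □

## 5. RESULTS AND DISCUSSION

Table I collects the consequences of Theorems 3.1 and 4.1.

Table I: Optimal worst-case termination time, divided by $1+\bar\tau$, on networks with at most $n$ agents. Here $D\ge21$, $\epsilon<1/2$ and $\alpha\ge0$ are fixed.

| Spread allowed | Lower bound | Upper bound |
|---|---|---|
| $\kappa=1$ | $\Omega(n^{1-1/(D-18)})$ | $O(n^{1-1/(2D+1)}\log n)$ |
| $\kappa\le n^\alpha$, $\alpha<\frac{2}{2D+1}$ | $\Omega(n^{1+\alpha/2-1/(D-18)})$ | $O(n^{1+\alpha/2-1/(2D+1)}\log n)=o(n)$ |
| $\kappa\le n^\alpha$, $\alpha\ge\frac{2}{D-18}$, or unrestricted | $\Omega(n)$ | $O(n)$ |

Within A1–A4, no change to the iteration or to the stopping rule of [1] can give a termination time that depends only on $D$, $\bar\tau$ and $\epsilon$. For general weights, an estimate with error $0.49$ takes the same order of time as the exact average.

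The first row describes balanced digraphs, because these are exactly the graphs that admit doubly stochastic matrices with equal link weights. The other rows show that the optimal time becomes linear once the spread reaches $n^{\Theta(1/D)}$.

The results have two limits of scope. First, the lower bound concerns deterministic anonymous agents and worst-case initial values. With distinct identifiers and unlimited messages, flooding finds the average in $D(1+\bar\tau)$ iterations. Second, Algorithm 1 is economical only in the number of iterations. It uses large messages and an exhaustive search, and it is not a practical replacement for the method of [1].

## 6. CONCLUSION

A small known diameter makes maximum consensus fast, but it does not make anonymous deterministic averaging fast, even with doubly stochastic weights. For fixed $D\ge21$, the optimal termination time is $\Theta((1+\bar\tau)n)$ for general weights and $(1+\bar\tau)n^{1-\Theta(1/D)}$ for equal weights. For large $D$, the coefficient of $1/D$ in this exponent lies asymptotically between $1/2$ and $1$. Its exact value, and the smallest diameter at which linear time is necessary, are not determined here.

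# APPENDIX A
## PROOF OF LEMMA 3.1

In the plain channel, an internal node sends and receives weight $q+1$, and a leaf sends and receives weight $1+\kappa_0w$. There are no parallel links because $w<M$. The channel has between $M$ and $3M/2$ level nodes, and $M+q$ relays. The paths along the tree give (c). It remains to treat the tapped channel.

### A. Proof of Part (a)

After steps 1–5, port $0$ is empty exactly at the nodes $(l,0)$ and at $(h-1,1)$. The ports for upward links are all filled:

- at $(l,j)$ with $l\ge1$ and $j<m_l$, by the nodes $(l-1,qj),\dots,(l-1,qj+q-1)$;
- at $e(l,c)$ with $2\le l\le c$, by $e(l-1,c)$;
- at $e(1,c)$, by step 5.

The node $(0,j)$ has $\max\{0,w-j\}$ empty ports of weight $\kappa_0$. This identifies the exposed nodes.

At this stage, no node sends more than the total weight of its ports:

- A node $(l,j)$ with $l\ge1$ and $j<m_l$ sends at most $q$ links down and at most one up.
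- A node $(c,m_c)$ with $1\le c<h$ sends $q$ links to nodes $(c-1,j)$ and at most one to $e(c-1,c)$.
- The node $(h,1)$ sends $q-1$ links to nodes $(h-1,j)$, one to $e(h-1,h)$ and one to the sink.
- A node $e(l,c)$ with $l<c$ sends $q$ links up and at most one down.
- A node of level $0$ sends at most one link in step 3 and weight at most $\kappa_0w$ in steps 4 and 5. Indeed, $(0,M-w+a)$ has only $w-a$ outgoing slow links.

In step 6, $m_l\ge q^2$ and $c\le h\le q$. Hence $y\to z$ is a link of step 2, and different triples $(l,c,a)$ use different links. The exchanged tails have the same level, so the template and all outgoing weights are preserved.

The only parallel links before step 6 were those from $e(l,c)$ to $e(l+1,c)$ with $l\le h-2$. Afterwards, $e(l+1,c)$ is fed at these ports by $q$ different nodes $y$. The original upward links of these nodes go to $(l+1,m_{l+1}-1)$, which is a different node. Each $z$ has only one incoming link from level $l$. Thus no parallel links remain.

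All weights are integers, so step 7 balances every node of the channel. The channel receives weight $1$ from the source and sends weight $1$ to the sink. Summing over its nodes shows that the tap sends and receives equal weights.

### B. Proof of Part (b)

There are at least $M$ nodes of level $0$ and at least $M$ relays into level $1$. For the upper bound, the nodes are counted as follows.

- There are at most $3M/2+(h+1)+h^2/2$ level nodes.
- There are $M+hq+2q$ relays on upward links.
- By (1), the empty ports have total weight at most $h+2+3hq$. So step 7 adds at most $2(h+2+3hq)$ relays.

Since $h\le q$ and $M\ge q^2\ge9$, the total is at most $14M$.

### C. Proof of Part (c)

Following port $0$ backward raises the level by one at each step, until the source or a relay fed by the tap is met. So every level node is reached from a hub within $h+2$ links, and every relay within $h+3$.

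From a node $(l,j)$ with $j<m_l$, the upward links of step 3 lead to $(h,0)$ within $h+2$ links, relays included. Step 6 does not change these links. The node $(h,0)$ has no outgoing link before step 7, so it has a relayed link to the tap. Hence each such node $(l,j)$ reaches the tap within $h+4$ links.

The remaining level nodes are of four kinds.

- A node $(c,m_c)$ with $c\ge1$ has a link to $(c-1,m_{c-1}-1)$. For $c=h$ this uses $q\ge3$.
- A node $e(l,c)$ with $l<c$ and $l\le h-2$ has a link to a node $z$ of step 6, whose index is less than $m_{l-1}$.
- The node $e(h-1,h)$ reaches the sink through a relay and $(h,1)$.
- The node $(0,M)$ sends no link in step 3, so it has a relayed link to the tap.

Thus every level node reaches a hub within $h+5$ links, and every relay within $h+6$.

Finally, the source reaches the sink through $(h,1)$. It reaches the tap through $(h,1)$, $(h-1,2)$, a relay, $(h,0)$ and another relay. None of the paths in this part uses a slow link. □

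### REFERENCES

[1] M. Prakash, S. Talukdar, S. Attree, V. Yadav, and M. V. Salapaka, "Distributed finite-time termination of consensus in the presence of delays," arXiv:1701.00021, 2017.

[2] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," in *45th Annual Allerton Conference*, 2007.

[3] C. N. Hadjicostis and T. Charalambous, "Average consensus in the presence of delays in directed graph topologies," *IEEE Transactions on Automatic Control*, vol. 59, no. 3, 2014.

[4] M. Prakash, S. Talukdar, S. Attree, S. Patel, and M. V. Salapaka, "Distributed finite time termination of ratio consensus for averaging in the presence of delays," arXiv:1704.08297, 2017.

[5] T. Charalambous, Y. Yuan, T. Yang, W. Pan, C. N. Hadjicostis, and M. Johansson, "Distributed finite-time average consensus in digraphs in the presence of time delays," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 4, 2015.

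[6] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[7] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," arXiv:1211.6324, 2012.

[8] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," in *International Symposium on Distributed Computing*, 2011.

[9] D. Angluin, "Local and global properties in networks of processors," in *ACM Symposium on Theory of Computing*, 1980.

[10] M. Yamashita and T. Kameda, "Computing on anonymous networks: Part I," *IEEE Transactions on Parallel and Distributed Systems*, vol. 7, 1996.

[11] N. Norris, "Universal covers of graphs: isomorphism to depth $n-1$ implies isomorphism to all depths," *Discrete Applied Mathematics*, vol. 56, 1995.

[12] P. Boldi and S. Vigna, "Fibrations of graphs," *Discrete Mathematics*, vol. 243, 2002.

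[13] B. Charron-Bost and P. Lambein-Monette, "Know your audience," preprint, 2023.

[14] J. M. Hendrickx, "Views in a graph: to which depth must equality be checked?" *IEEE Transactions on Parallel and Distributed Systems*, vol. 25, 2014.

[15] D. Dereniowski, A. Kosowski, and D. Pająk, "Distinguishing views in symmetric networks: a tight lower bound," *Theoretical Computer Science*, vol. 582, 2015.

[16] A. Krebs and O. Verbitsky, "Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth," arXiv:1407.3175, 2014.

[17] G. A. Di Luna and G. Viglietta, "Optimal computation in anonymous dynamic networks," arXiv:2207.08061, 2022.

[18] G. A. Di Luna and G. Viglietta, "Computation in anonymous directed dynamic networks: exact worst-case termination time and network-wise intractability," arXiv:2611.01761, 2026.

[19] J. Hopcroft, "An $n\log n$ algorithm for minimizing states in a finite automaton," in *Theory of Machines and Computations*. Academic Press, 1971.

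[20] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *Journal of the London Mathematical Society*, vol. 35, 1960.
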